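# Learning Unambiguous Concatenations of Regular Languages from Positive Data in Polynomial Time and Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that, for every finite family $\mathcal F$ of regular languages, the unambiguous concatenations of arbitrarily many members of $\mathcal F$ are identifiable from positive data in polynomial time and data. The concatenation points need not be detectable locally, and the targets may be non-reversible or require exponentially large deterministic automata. The main step is a polynomial time algorithm that computes, from a weighted automaton for an arbitrary regular language, a tell-tale against all such concatenations. It uses determinants, which do not depend on the unknown order of the factors, to locate a string that the target lacks. We also show that unambiguity cannot be dropped: for each $k\ge2$, concatenations of strictly $k$-testable languages require exponentially many examples.

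## 1 Introduction

In Gold's model of identification in the limit from positive data [Gol67], a conjecture that is too large is never refuted. Angluin showed that a learner therefore needs *tell-tales*, finite sets of examples that exclude all smaller candidates [Ang80]. She also gave an efficient learner for the $k$-reversible languages [Ang82]. Reversibility has since been extended in several ways [HKY98], [Fer03], and a related substitutability condition is studied in [Kur26]. These conditions identify strings that share a context and agree on a fixed finite amount of information. Learners with more succinct conjectures are known for finite classes given by fixed lists of automata [HR13].

Kobayashi and Yokomori [KY94] studied concatenations of locally testable languages, as models of biological sequences whose local features change from region to region. They proved that the concatenations of $k$-testable languages are identifiable in the limit, but left their efficient learnability open, and suggested that the obstacle is finding the concatenation points. They obtained an efficient learner for the *locally parsable* concatenations of strictly locally testable languages, where a window of fixed width reveals these points, by showing that such languages are reversible.

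This paper shows that a learner does not have to find the concatenation points. It is enough that each string has only one factorization, and the factors may then come from any fixed finite family of regular languages (Theorem 4). Without that assumption, efficient learning is impossible already for strictly 2-testable factors (Theorem 2). Efficiency is measured by polynomial time *and data* [Hig97], since a bound on update time alone allows a learner to postpone its work [Pit89].

Section 2 introduces the classes, and Section 3 compares them with the reversible languages. Section 4 proves the lower bound, constructs the tell-tales, and gives the learner. Its last step uses the query algorithm for weighted automata [BV96], [BBBKV00], and the familiar idea of simulating queries by a sample (cf. [GM96]). Such simulations normally need negative examples. Our main contribution is the tell-tale construction (Theorem 3) that removes this need.

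## 2 Unambiguous Concatenations of Regular Languages

Let $\Sigma$ be a fixed finite alphabet and $\lambda$ the null string. A concatenation $L=L_1\cdots L_n$ is *unambiguous* iff each string of $L$ has exactly one factorization $x_1\cdots x_n$ with $x_i\in L_i$. For a finite family $\mathcal F$ of non-empty languages, $Con(\mathcal F)$ is the class of concatenations of members of $\mathcal F$, with repetitions allowed. The class of unambiguous ones is $UCon(\mathcal F)$. In either class, the *size* of a language is the least possible number $n$ of factors.

We follow the conventions of [KY94] for local testability. A language $K\subseteq\Sigma^+$ is *$k$-testable* iff membership of a string of length at least $k$ depends only on its prefix, its suffix and its set of interior substrings of length $k$. It is *strictly $k$-testable* iff there is a triple $\langle A,B,C\rangle$ of subsets of $\Sigma^k$ such that a string of length at least $k$ is in $K$ exactly when this prefix is in $A$, this suffix is in $B$, and these substrings are in $C$. Shorter strings are unconstrained.

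Let $LT^{\le k}$ and $LTS^{\le k}$ be the families of non-empty languages that are $j$-testable and strictly $j$-testable, respectively, for some $j\le k$. Both are finite. Put $CLT^{\le k}=Con(LT^{\le k})$ and $CLTS^{\le k}=Con(LTS^{\le k})$.

A *series* is a function $G:\Sigma^*\to\mathbb Q$, and we identify a language with its characteristic function. Series are multiplied by $(GG')(x)=\sum_{x=yz}G(y)G'(z)$. Thus a concatenation is unambiguous iff it equals the product of its factors as series. We write $G[u,v]$ for the series $x\mapsto G(uxv)$, and $G\odot G'$ for the pointwise product. If $G(\lambda)=1$, then $G$ has the inverse $G^{-1}=\sum_{j\ge0}(1-G)^j$. The value $G^{-1}(x)$ depends only on the values of $G$ on substrings of $x$.

A *weighted automaton* of dimension $m$ consists of a row vector $\alpha$, a column vector $\beta$ and $m\times m$ matrices $\mu(a)$ for $a\in\Sigma$, all rational. It represents the series $a_1\cdots a_j\mapsto\alpha\mu(a_1)\cdots\mu(a_j)\beta$. A deterministic automaton is a special case. We use the following standard facts.

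**Theorem 1** [BR11], [Tze92] Let $G$ and $G'$ be given by weighted automata of dimensions $m$ and $m'$.

**(1)** One can construct in polynomial time automata for $G\pm G'$ and $GG'$ of dimension $m+m'$, for $G\odot G'$ of dimension $mm'$, for $G[u,v]$, and, if $G(\lambda)=1$, for $G^{-1}$.

**(2)** One can decide in polynomial time whether $G=0$ and, if not, find a shortest $x$ with $G(x)\ne0$. It satisfies $|x|<m$.

**(3)** Every matrix of the form $(G(p_is_j))_{i,j}$ has rank at most $m$.

**Example 1** As series, $(\lambda+a)(aa+b+ba)=(aa+b+ab)(\lambda+a)$. Hence
$$(\lambda+a)(aa+b+ba)^n=(aa+b+ab)^n(\lambda+a).$$
The right side is unambiguous because $\{aa,b,ab\}$ is a prefix code, and so the left side is unambiguous too. Thus even complete knowledge of a language does not determine its concatenation points. □

## 3 Comparison with Reversible Languages

A regular language $L$ is *$k$-reversible* iff $u_1vw,u_2vw\in L$ and $|v|=k$ imply that $u_1v$ and $u_2v$ have the same continuations in $L$ [Ang82]. The class $(k,l)$-$CLTS$ of [KY94], in which concatenation points are read off a window of radius $l$, consists of $(k+2l)$-reversible languages.

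**Example 2** The language $a^+\cdot(c+ca^*c)$ has strictly 1-testable factors and is not $k$-reversible for any $k$ [KY94, Example 3]. The concatenation is unambiguous, since the second factor begins at the first $c$. □

**Example 3** Let $\Sigma=\{a,b\}$. The language $L=\Sigma^+\cdot\{a\}\cdot\Sigma^n$ belongs to $UCon(LTS^{\le2})$ and has size at most $n+2$. Let $p\ne p'$ have length $n+1$ and differ at position $i$. Both $apab^n$ and $ap'ab^n$ are in $L$, but exactly one of $apb^{i-1}$ and $ap'b^{i-1}$ is. So these $2^{n+1}$ strings share a context, and no two of them may be identified. In particular, a deterministic automaton for $L$ needs $2^{n+1}$ states. □

Consequently, $UCon(LTS^{\le2})$ cannot be learned by identifying strings on the basis of a shared context and a fixed finite amount of information. Local parsability selects one factorization without forbidding others, so we do not claim that $(k,l)$-$CLTS$ is contained in our classes.

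## 4 Learnability Results

### 4.1 Definitions

For a finite set $S$ of strings, let $\|S\|=\sum_{x\in S}(|x|+1)$. A class $\mathcal C$ is *identifiable from positive data in polynomial time and data* (cf. [Hig97]) iff there is an algorithm $\mathcal A$ with the following properties.

**1.** Given a finite set $S$, it outputs a representation of a language containing $S$, in time polynomial in $\|S\|$.

**2.** Each $L\in\mathcal C$ has a *characteristic sample* $C(L)\subseteq L$, with $\|C(L)\|$ polynomial in the size of $L$, such that $\mathcal A(S)$ represents $L$ for every finite $S$ with $C(L)\subseteq S\subseteq L$.

Our representations are weighted automata with values in $\{0,1\}$. As in [KY94], an intermediate conjecture need not belong to the target class.

A finite set $T\subseteq H$ is a *tell-tale for $H$ relative to $\mathcal C$* iff no $L\in\mathcal C$ satisfies $T\subseteq L\subsetneq H$. We do not require $H\in\mathcal C$.

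A characteristic sample is always a tell-tale (cf. [MZ25]). Indeed, if $C(L)\subseteq L'\subsetneq L$ with $L'\in\mathcal C$, then $\mathcal A(C(L)\cup C(L'))$ would represent both $L$ and $L'$.

### 4.2 A Lower Bound for $CLTS^{\le k}$

**Theorem 2** The following classes are not identifiable from positive data in polynomial time and data, whatever representations are used for the conjectures.

**(1)** $CLTS^{\le k}$ and $CLT^{\le k}$, for $k\ge2$ and $|\Sigma|\ge2$.

**(2)** The unions of two members of $UCon(LT^{\le3})$ over a three-letter alphabet, where the size of a union is the sum of the two sizes.

**Proof**

(1) For $a\in\Sigma$, let $K_a=\Sigma\cup(\Sigma-\{a\})\Sigma^+$. This language is strictly 2-testable, with triple $\langle(\Sigma-\{a\})\Sigma,\Sigma^2,\Sigma^2\rangle$. For $y=y_1\cdots y_n\in\Sigma^n$ we claim that
$$K_{y_1}\cdots K_{y_n}=\Sigma^n\Sigma^*-y\Sigma^+.$$
Both sides contain $\Sigma^n$ and nothing shorter. If a longer string is in the left side, and the $i$th factor is the first to take more than one letter, then the $i$th letter of the string differs from $y_i$. Conversely, if the $i$th letter differs from $y_i$, then the $i$th factor can take all the surplus letters.

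The language $\Sigma^n\Sigma^*=(\Sigma^+)^n$ has size at most $n$. A tell-tale for it must meet each of the $|\Sigma|^n$ disjoint sets $y\Sigma^+$.

(2) Let $\Sigma=\{0,1,\#\}$. The language $J=\Sigma^+-(0\#+1\#)^+$ is 2-testable. For a bit $a$ with complement $\bar a$, the prefix code $P_a=\{a\#,\bar a,\#0,\#1\}$ is 3-testable. So $N_y=P_{y_1}\cdots P_{y_n}\cdot\{\#\}$ is in $UCon(LT^{\le3})$.

In a factorization of $z_1\#\cdots z_m\#$, each $P_{y_i}$ takes one bit. It also takes the following $\#$ exactly when $z_1\cdots z_i=y_1\cdots y_i$. Hence this string is in $N_y$ iff $m=n$ and $z\ne y$. Thus $J\cup N_y$ is $J\cup(\{0,1\}\cdot\{\#\})^n$ with the single string $y_1\#\cdots y_n\#$ removed. A tell-tale for the latter union must contain all these $2^n$ strings. □

### 4.3 The Shortest Missing Strings

We turn to the positive result. Fix a finite family $\mathcal F$ of non-empty regular languages. Until the end of the proof of Theorem 3, assume that no member contains $\lambda$. Choose constants $b$ and $c$ such that each member has a deterministic automaton with at most $b$ states and a string of length at most $c$.

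To construct a tell-tale for $H$, we must list a string of $H-L$ without knowing $L$. We therefore study the following situation.

**(S)** $L=L_1\cdots L_n$ is an unambiguous concatenation of members of $\mathcal F$, $H$ is a language with $L\subsetneq H$, and $w$ is a shortest string of $H$ and belongs to $L$.

Let $r=|w|$. Let $U_i$ be the set of shortest strings of $L_i$, and let $c_i$ be their length, so that $1\le c_i\le c$ and $n\le r$. The shortest strings of $L$ form the set $U=U_1\cdots U_n$, and $w=w_1\cdots w_n$ with $w_i\in U_i$. For $1\le i<n$, the *$i$th cut* is the pair $(w_1\cdots w_i,\ w_{i+1}\cdots w_n)$. Let $E$ be the set of shortest strings of $H-L$, and let $r+d$ be their length.

For a language $G$ containing $w=uv$, put
$$Q_{u,v}(G)=G[\lambda,v]\;G[u,v]^{-1}\;G[u,\lambda].$$
We say that $G$ *splits at* $(u,v)$ iff $Q_{u,v}(G)=G$. This is the vanishing of a $2\times2$ quasideterminant [GGRW05]. Varying one part of a known positive example is also how Cartesian products are learned in [CS19], where the boundaries between the parts are given.

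**Lemma 1** In situation (S), let $(u,v)$ be a cut.

**(1)** $L$ splits at $(u,v)$.

**(2)** If $Q_{u,v}(H)(x)\ne H(x)$, then $H-L$ contains one of the strings $x$, $x'v$, $ux'v$, $ux'$, where $x'$ ranges over the substrings of $x$.

**Proof**

(1) For the $i$th cut, write $L=GG'$ with $G=L_1\cdots L_i$ and $G'=L_{i+1}\cdots L_n$. Put $A=G[u,\lambda]$ and $B=G'[\lambda,v]$. Both have value 1 at $\lambda$. Since $u$ and $v$ are shortest in $G$ and $G'$, we have
$$L[\lambda,v]=GB,\qquad L[u,v]=AB,\qquad L[u,\lambda]=AG'.$$
Hence $Q_{u,v}(L)=GB(AB)^{-1}AG'=L$.

(2) Otherwise $H$ and $L$ agree on all these strings, and $Q_{u,v}(H)(x)=Q_{u,v}(L)(x)=L(x)=H(x)$. □

A *box* is a subset of $E$ of the form $U_1\cdots U_{i-1}\cdot\{y\}\cdot U_{i+1}\cdots U_n$. Here necessarily $|y|=d+c_i$.

**Lemma 2** In situation (S), suppose that $H$ splits at every cut.

**(1)** If $d\ge1$, then $E$ is a union of boxes.

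**(2)** For any $d\ge0$, $E$ contains a string $w_1\cdots w_{i-1}\,y\,w_{i+1}\cdots w_n$ with $|y|=d+c_i$.

**Proof**

(1) Let $(u,v)$ be the $i$th cut, and put $P=U_1\cdots U_i$ and $R=U_{i+1}\cdots U_n$. Let $X,Y,Z$ be $H[\lambda,v],H[u,v],H[u,\lambda]$, and let $X',Y',Z'$ be the corresponding series for $L$. As both languages split,
$$H-L=(X-X')Y^{-1}Z-X'Y'^{-1}(Y-Y')Y^{-1}Z+X'Y'^{-1}(Z-Z').$$
The differences $X-X'$, $Y-Y'$ and $Z-Z'$ vanish below the lengths $|u|+d$, $d$ and $|v|+d$, respectively. The shortest strings of $X'$ form $P$. Since $d\ge1$, those of $Z$ form $R$. Comparing values at length $r+d$, we obtain, for $|p|=|u|$, $|g|=d$ and $|q|=|v|$,
$$E(pgq)=E(pgv)R(q)-P(p)E(ugv)R(q)+P(p)E(ugq).\tag{1}$$

We claim that $pgq\in E$ implies at least one of the following.

**(a)** $p\in P$ and $P\cdot\{gq\}\subseteq E$.

**(b)** $q\in R$ and $\{pg\}\cdot R\subseteq E$.

If $p\notin P$, equation (1) gives $E(pgq')=E(pgv)R(q')$ for all $q'$ of length $|v|$, and (b) follows. If $q\notin R$, then (a) follows symmetrically. Suppose that $p\in P$ and $q\in R$, and that both (a) and (b) fail. Then $E(p'gq)=E(pgq')=0$ for some $p'\in P$ and $q'\in R$. But equation (1) gives
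$$E(pgq)+E(p'gq')=E(p'gq)+E(pgq')=0,$$
a contradiction. This proves the claim.

Now let $x\in E$. Take the largest $i\le n$ such that $x=px'$ with $p\in U_1\cdots U_{i-1}$ and $U_1\cdots U_{i-1}\cdot\{x'\}\subseteq E$. The value $i=1$ qualifies. If $i=n$, we have found a box containing $x$.

Otherwise write $x'=yq$ with $|y|=d+c_i$. For each $p'\in U_1\cdots U_{i-1}$, apply the claim to $p'yq$ at the $i$th cut. Alternative (a) would make $i+1$ qualify. So (b) holds, that is, $q\in U_{i+1}\cdots U_n$ and $\{p'y\}\cdot U_{i+1}\cdots U_n\subseteq E$. As $p'$ was arbitrary, $x$ lies in a box.

(2) For $d\ge1$, this follows from part (1). Let $d=0$. At length $r$, splitting at $(u,v)$ says that $H(pq)=H(pv)H(uq)$ whenever $|p|=|u|$ and $|q|=|v|$. Take $x_1\cdots x_n\in E$ with $|x_j|=c_j$ for all $j$. Some $x_i$ is not in $U_i$. Using the cuts on either side of $x_i$, we find that $w_1\cdots w_{i-1}x_iw_{i+1}\cdots w_n\in H$. This string is not in $U$, so it is in $E$. □

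### 4.4 An Invariant of Unambiguous Concatenation

Lemma 2 leaves exponentially many candidates for $y$, since $d$ need not be small. We will find one by means of quantities that can be evaluated on $L$ without knowing the order of its factors.

Let $z=z_1\cdots z_e$ be a non-null string, with its indices read modulo $e$. For a residue $s$ and a string $x=a_1\cdots a_j$, let $\delta_s(x)$ be the number of positions $i$ with $a_i\ne z_{s+i}$. Let $\varepsilon$ and $t$ be indeterminates. For a finite non-empty set $X$, put
$$\delta_s(X)=\min_{x\in X}\delta_s(x),\qquad \langle X\rangle_s=\sum_{x\in X}\varepsilon^{\delta_s(x)}.$$

Let $M(x)$ be the $e\times e$ matrix, indexed by residues, whose entry $(s,s+|x|)$ is $\varepsilon^{\delta_s(x)}$ for each $s$, and whose other entries are 0. Then $M(xy)=M(x)M(y)$. For a non-empty language $K$ whose shortest strings have length $r_K$, define
$$M_K(t)=\sum_{x\in K}t^{|x|-r_K}M(x).$$
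The matrix $M_K(0)$ has exactly one nonzero entry in each row and column, so it is invertible over $\mathbb Q(\varepsilon)$. Let $\ell_z(K)\in\mathbb Q(\varepsilon)$ be the coefficient of $t^e$ in $\det M_K(t)/\det M_K(0)$.

**Lemma 3**

**(1)** If $L_1\cdots L_n$ is unambiguous, then $\ell_z(L_1\cdots L_n)=\sum_i\ell_z(L_i)$.

**(2)** $\ell_z(K)$ depends only on the strings of $K$ of length at most $r_K+|z|$. It is computable in polynomial time from $z$ and a weighted automaton for $K$.

**(3)** In situation (S), if $|z|=d\ge1$, then
$$\ell_z(H)-\ell_z(L)=\sum_{s}\frac{\langle E\rangle_s}{\langle U\rangle_s}.$$

**Proof**

(1) Entry $(s,s')$ of $M_K(t)$ contains only powers $t^j$ with $j\equiv s'-s-r_K\pmod e$. Along any permutation, these residues sum to 0. Hence the determinant is a series in $t^e$, and
$$\det M_K(t)/\det M_K(0)=1+\ell_z(K)t^e+O(t^{2e}).$$
Unambiguity gives $M_{L_1\cdots L_n}=M_{L_1}\cdots M_{L_n}$. Taking determinants proves the claim.

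(2) Only $M_K(t)$ modulo $t^{e+1}$ matters. The sum of $\varepsilon^{\delta_s(x)}$ over the strings $x\in K$ of length $j$ is
$$\alpha\prod_{i=1}^{j}\Big(\mu(z_{s+i})+\varepsilon\sum_{a\ne z_{s+i}}\mu(a)\Big)\beta .$$
By Theorem 1, $r_K$ is less than the dimension of the automaton. So the truncated matrix is computable in polynomial time. Its determinant is a polynomial in two variables, of polynomially bounded degree, and can be found by interpolation.

(3) We have $M_H(t)=M_L(t)+t^dN+O(t^{d+1})$, where $N=\sum_{x\in E}M(x)$. Therefore
$$\det M_H(t)=\det M_L(t)\,\big(1+t^d\operatorname{tr}(M_L(0)^{-1}N)+O(t^{d+1})\big).$$
Since $r+d\equiv r\pmod d$, both $M_L(0)$ and $N$ have their nonzero entries at the places $(s,s+r)$. These entries are $\langle U\rangle_s$ and $\langle E\rangle_s$, so the trace is the stated sum. □

The *order* of a rational function of $\varepsilon$ is the least exponent in its Laurent expansion at 0. The order of 0 is $\infty$. In situation (S), for $z\in\Sigma^d$, let $\nu(z)$ be the order of $\ell_z(H)-\ell_z(L)$. The next lemma shows that every local minimum of $\nu$ reveals a missing string, up to a bounded number of letters.

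**Lemma 4** In situation (S), suppose that $H$ splits at every cut and that $d>c$.

**(1)** $-c\le\nu(z)\le d+c$ for all $z\in\Sigma^d$.

**(2)** Suppose that no change of a single letter of $z$ decreases $\nu(z)$. Then $E$ contains a string $w_1\cdots w_{i-1}\,y_1y_2y_3\,w_{i+1}\cdots w_n$ in which $|y_1|=|y_3|=c_i$ and $y_2$ is a substring of $zz$.

**Proof**

Each term of the sum in Lemma 3(3) has a positive lowest coefficient. So the lowest terms cannot cancel, and
$$\nu(z)=\min_s\big(\delta_s(E)-\delta_s(U)\big).$$
By Lemma 2, $E$ is a union of boxes. In the box given by $i$ and $y$, each $U_j$ with $j\ne i$ begins at the same position modulo $d$ as it does in $U$. Its contribution therefore cancels from the difference. After shifting $s$, we obtain
$$\nu(z)=\min\big(\delta_s(y)-\delta_s(U_i)\big),\tag{2}$$
where the minimum is over all residues $s$ and all pairs $(i,y)$ that give a box. This set of pairs does not depend on $z$. As $0\le\delta_s(y)\le d+c$ and $0\le\delta_s(U_i)\le c$, part (1) follows.

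Let $(s,i,y)$ attain the minimum, and write $y=y_1y_2y_3$ with $|y_1|=|y_3|=c_i$. In $\delta_s(y)-\delta_s(U_i)$, the strings $y_1$, $y_3$ and those of $U_i$ are compared only with $z_{s+1}\cdots z_{s+c_i}$. The string $y_2$ is compared with the remaining letters $z_{s+c_i+1}\cdots z_{s+d}$, each used once.

If $y_2$ had a mismatch, correcting that letter of $z$ would decrease $\delta_s(y)-\delta_s(U_i)$ by one. By equation (2), it would decrease $\nu(z)$. Hence $y_2=z_{s+c_i+1}\cdots z_{s+d}$, and the box contains the required string. □

### 4.5 Efficient Construction of Tell-Tales

**Theorem 3** Let $\mathcal F$ be any finite family of non-empty regular languages. There is a polynomial time algorithm that, given a weighted automaton for a language $H$, outputs a tell-tale $T(H)$ for $H$ relative to $UCon(\mathcal F)$.

**Proof**

We first treat the case in which no member of $\mathcal F$ contains $\lambda$. Let $V_j$ be the space of vectors $(\gamma_K)\in\mathbb Q^{\mathcal F}$ such that $\sum_K\gamma_K\ell_z(K)=0$ whenever $1\le|z|\le j$. These finite-dimensional spaces decrease with $j$. Hence there is a constant $D\ge c$, depending only on $\mathcal F$, such that $V_j=V_D$ for all $j\ge D$.

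A *variant of $w$ by $y$* is a string obtained from $w$ by replacing a substring of length at most $c$ with $y$. Let the automaton for $H$ have dimension $m$. If $H=\emptyset$, we output $\emptyset$. Otherwise $T(H)$ consists of those strings listed by the following procedure that belong to $H$.

**Step 1 :** Find a shortest string $w$ of $H$. List $w$ and all its variants by strings of length at most $D+c$.

**Step 2 :** For each factorization $w=uv$ at which $H$ does not split, find a shortest $x$ with $Q_{u,v}(H)(x)\ne H(x)$. List $x$, $x'v$, $ux'v$ and $ux'$ for all substrings $x'$ of $x$.

**Step 3 :** Find rational numbers $\gamma_K$ ($K\in\mathcal F$) such that $\sum_K\gamma_K\ell_z(K)=\ell_z(H)$ for all $z$ with $1\le|z|\le D$. If there are none, stop. Otherwise, for any non-null $z$, let $\nu'(z)$ denote the order of $\ell_z(H)-\sum_K\gamma_K\ell_z(K)$.

**Step 4 :** For each $e$ with $D<e\le m+b|w|$, start from a fixed string $z\in\Sigma^e$. As long as changing one letter of $z$ decreases $\nu'(z)$, make the first such change, but make at most $e+2c$ changes. Then list all variants of $w$ by strings $y_1y_2y_3$, where $|y_1|,|y_3|\le c$ and $y_2$ is a substring of $zz$.

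Clearing denominators and comparing coefficients turns Step 3 into a linear system over $\mathbb Q$. So the procedure runs in polynomial time, by Theorem 1 and Lemma 3(2).

Suppose that $T(H)\subseteq L\subsetneq H$ for some $L\in UCon(\mathcal F)$. Then $w\in L$, so we are in situation (S), and no listed string is in $H-L$. By Step 2 and Lemma 1(2), $H$ splits at every cut. By Step 1 and Lemma 2(2), $d>D$. The series $H-L$ has an automaton of dimension at most $m+bn$, so $d\le m+b|w|$.

As $d>D$, Lemma 3(2) gives $\ell_z(H)=\ell_z(L)$ for $1\le|z|\le D$. Let $n_K$ be the number of occurrences of $K$ among the factors of $L$. By Lemma 3(1), the vector $(n_K)$ solves the system of Step 3. The solution actually found differs from it by an element of $V_D$. By the choice of $D$,
$$\sum_K\gamma_K\ell_z(K)=\sum_Kn_K\ell_z(K)=\ell_z(L)\qquad\text{for every non-null }z.$$

Thus $\nu'=\nu$ in the round $e=d$ of Step 4. By Lemma 4(1), that round ends at a local minimum. By Lemma 4(2), it then lists a string of $E$, which is a contradiction.

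Finally, let $\mathcal F$ be arbitrary, and let $\triangleright$ be a new letter. Let $\mathcal F'$ consist of all languages $K_0\cdot K_1\cdots K_j$ with $j\ge0$, where $K_0$ is $\{\triangleright\}$ or a member of $\mathcal F$ not containing $\lambda$, and $K_1,\dots,K_j$ are distinct members of $\mathcal F$ containing $\lambda$. This family is finite, and none of its members contains $\lambda$.

Take an unambiguous concatenation $L$ over $\mathcal F$, and delete its factors equal to $\{\lambda\}$. In a run of consecutive factors containing $\lambda$, no factor occurs twice, since a non-null string of that factor could be assigned to either occurrence. Grouping each maximal run with the factor preceding it in $\{\triangleright\}\cdot L$ shows that $\{\triangleright\}\cdot L\in UCon(\mathcal F')$. It therefore suffices to compute a tell-tale for $\{\triangleright\}\cdot H$ relative to $UCon(\mathcal F')$ and erase $\triangleright$. □

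**Note :** *The constant $D$ is built into the algorithm, and the degree of the time bound does not depend on $\mathcal F$. To obtain the algorithm effectively from $\mathcal F$, one may instead take $D=c$ and run Step 4 for every $(\gamma_K)\in\{0,\dots,|w|\}^{\mathcal F}$. The time is still polynomial for each fixed $\mathcal F$.*

### 4.6 Efficient Learning of $UCon(\mathcal F)$ from Positive Data

We need the basic step of the query algorithm for weighted automata, and include its short proof. A *basis* for a language $G$ is a list of pairs of strings $(p_1,s_1),\dots,(p_j,s_j)$ such that the matrix $B=(G(p_is_h))_{i,h}$ is nonsingular. Let $row(p)=(G(ps_h))_h$ and $col(s)=(G(p_is))_i$. The *conjecture* of the basis is the series $H$ with the automaton
$$\alpha=row(\lambda),\qquad\mu(a)=B^{-1}\big(G(p_ias_h)\big)_{i,h},\qquad\beta=B^{-1}col(\lambda).$$
The empty basis has the conjecture 0.

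**Lemma 5** (cf. [BV96], [BBBKV00]) If $H(x)\ne G(x)$, then the basis can be extended by a pair $(p,s)$, where $p$ is a prefix of $x$ and $s\in\{\lambda\}\cup\Sigma\cdot\{s_1,\dots,s_j\}$.

**Proof**

Adding $(p,s)$ multiplies the determinant by $G(ps)-row(p)B^{-1}col(s)$. Suppose that this is 0 for all the pairs in question. Then $row(pa)=row(p)\mu(a)$ for each prefix $p$ of $x$ and each letter $a$. Hence $H(x)=row(x)B^{-1}col(\lambda)=G(x)$, a contradiction. □

**Theorem 4** For every finite family $\mathcal F$ of non-empty regular languages, $UCon(\mathcal F)$ is identifiable from positive data in polynomial time and data. The degrees of the polynomials do not depend on $\mathcal F$. In particular, this holds for $UCon(LT^{\le k})$ and $UCon(LTS^{\le k})$, for every $k$.

**Proof**

Order strings by length and then lexicographically. Consider the following deterministic procedure on a language $G$.

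**Initialization :** Take the empty basis.

**Stage $j$ :** Let $H$ be the conjecture of the current basis, which has $j$ pairs. Apply the first case that holds.

- **(i)** If $H\odot H-H\ne0$, find a shortest $x$ with $H(x)\notin\{0,1\}$ by Theorem 1.
- **(ii)** If $G\not\subseteq H$, let $x$ be the least string of $G-H$.
- **(iii)** If $T(H)\not\subseteq G$, let $x$ be the least string of $T(H)-G$.
- **(iv)** Otherwise, output $H$ and halt.

In cases (i)–(iii) we have $H(x)\ne G(x)$. Add the first pair provided by Lemma 5, and go to stage $j+1$.

By Theorem 1(3), $j$ never exceeds the dimension of an automaton for $G$. The entries of the automaton for $H$ are quotients of determinants of 0-1 matrices of order at most $j$, so its description has length polynomial in $j$. The same then holds for $\|T(H)\|$, and for $|x|$ in cases (i) and (iii). Also, $|s_h|<h$ for each $h$.

Let $\mathcal A(S)$ be the output of the procedure on the finite language $G=S$. This language has an automaton of dimension at most $\|S\|+1$, and $x\in S$ in case (ii). So $\mathcal A$ runs in time polynomial in $\|S\|$. Its output is a language $H$ with
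$$T(H)\subseteq S\subseteq H.\tag{3}$$

Now let $L\in UCon(\mathcal F)$ have size $n$, and let $b$ bound the numbers of states of deterministic automata for the members of $\mathcal F$. Consider the run of the procedure on $G=L$. It halts at a stage $j\le bn$, with $T(H)\subseteq L\subseteq H$. By Theorem 3, $H=L$. In case (ii) of this run, $x$ is a shortest string on which $L-L\odot H$ is nonzero, so $|x|<bn+(bn)^2$.

Let $C(L)$ consist of the strings chosen in case (ii) of this run, together with all strings of $L$ whose membership is consulted in building conjectures, testing case (iii), or extending the basis. By the bounds above, $\|C(L)\|$ is polynomial in $n$.

Suppose that $C(L)\subseteq S\subseteq L$. Then $S$ and $L$ agree on every consulted string. Moreover, for each conjecture $H$ of this run that reaches case (ii), the sets $S-H$ and $L-H$ are both empty or have the same least string. By induction on the stages, the runs on $S$ and on $L$ coincide. Hence $\mathcal A(S)$ represents $L$. □

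The criterion of [KY94] asks for a learner that answers after each example in polynomial time, is *consistent* with the examples seen, and is *conservative*, that is, keeps any conjecture that has not been contradicted.

**Theorem 5** For $\mathcal F$ as in Theorem 4, $UCon(\mathcal F)$ is identifiable in the limit from positive data, consistently and conservatively, with the conjectures updated in polynomial time. Once the examples include $C(L)$, the conjecture changes at most once.

**Proof**

After the first example, and whenever an example lies outside the current conjecture, output $\mathcal A(S)$ for the set $S$ of examples seen so far. Otherwise keep the conjecture. By (3) and Theorem 3, no conjecture properly contains the target $L$. So a wrong conjecture omits a string of $L$ and is eventually replaced. Any replacement made after $C(L)$ has appeared represents $L$ and is final. □

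## 5 Concluding Remarks

We have shown that unambiguous concatenations over any fixed finite family of regular languages are efficiently learnable from positive data. For $k\ge2$ and at least two letters, the full classes $CLT^{\le k}$ and $CLTS^{\le k}$ of [KY94] need exponentially many examples, and so do unions of two unambiguous concatenations. Unambiguity is used to identify a concatenation with a product of series. The determinant then removes the order of the factors, and the inclusion $L\subseteq H$ prevents the missing strings from cancelling.

Several questions remain. Our learner returns a weighted automaton for the target, and we do not know whether a sequence of factors can be recovered from it in polynomial time. Theorem 2 does not cover $k=1$, nor single concatenations in which every string has a bounded number of factorizations. Finally, we have not optimized the polynomials or the constants, which would be necessary for the applications to biological sequences proposed in [KY94].
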